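\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{Argmin}

\title{Fr\'echet features and Wasserstein costs: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fr\'echet feature of a random distribution function is a minimizer of its expected
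Wasserstein cost. A theorem of Fort, Klein and Lagnoux asserts that such a feature, when it
is unique, can be computed one quantile level at a time. We give a direct proof, which
consists of one comparison and one exchange inequality. It applies to every nonnegative
measurable contrast function and involves no construction or selection of pointwise
minimizers. The conclusion holds at almost every level, and examples show that this cannot
be improved. We also simplify the proof of the same authors' central limit theorem for
stochastic computer codes: the denominator of the ideal estimator turns out to be
exactly $1/6$.
\end{abstract}

\section{Introduction}

Some computer codes return a probability distribution on the real line. Others return a
random number, whose distribution is the object of interest. To rank the inputs of such
codes by influence, Fort, Klein and Lagnoux \cite{FKL} introduced two sensitivity indices,
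built respectively from Fr\'echet means and from Wasserstein balls. The first one rests on
their Theorem 3.6, which identifies the quantiles of a Fr\'echet feature with the Fr\'echet
features of the quantiles. This theorem is our main subject. For the second one, their
Proposition 5.1 provides an asymptotically Gaussian estimator.

Descriptions of this kind are well known for particular convex costs. The quadratic cost is
treated in \cite{AC,BK}, the absolute value in \cite{CCE}, the other powers in \cite{BFR},
and the Huber loss in \cite{CG}. For a general contrast function, the two arguments that we
know of are those of \cite[Theorem 2.1]{FK}, where the statement originates, and of
\cite{FKL}. Both minimize at each level and use the resulting function as a competitor in
the global problem. To be complete, this route has to show that the pointwise minima are
attained, that the minimizers can be assembled into a quantile function, and that they are
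unique. These three facts are taken for granted in \cite{FK,FKL}. They are not immediate,
since the cost need not be convex, coercive, or even semicontinuous.

In this note, we argue in the opposite direction, and none of these preliminary facts is
needed. We start from the global minimizer, which the hypothesis provides. Replacing its
quantile function by a constant on a set of levels adds mass to an atom, so uniqueness
forces this change to increase the cost. A single exchange inequality then handles all the
constants at once. Attainment, uniqueness and the value of the pointwise minimizer all come
from the same line, namely \eqref{eq:key} below.

The ingredients have classical antecedents. Modifying a minimizer on a measurable set is the
usual way to interchange minimization and integration \cite[Theorem 14.60]{RW}, where it is
combined with a measurable selection theorem. Testing a barycenter against the law of an
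arbitrarily coupled variable is familiar from \cite{AC}. The exchange inequality is the basic
tool of monotone comparative statics \cite{Topkis}. Here it takes the place of the selection
theorem.

Section \ref{sec:wass} contains the theorem, its proof, and a discussion of the exceptional
levels. Section \ref{sec:sto}, which is independent of it, concerns the central limit
theorem. The latter is proved in the appendix, where we also reprove the classical quantile
formula for Wasserstein costs.

\section{Wasserstein costs and random distributions}\label{sec:wass}

\subsection{Definitions}

Write $\mathcal D$ for the set of cumulative distribution functions (c.d.f.'s) on $\R$. The
quantile function of $F\in\mathcal D$ is $F^-(v)=\inf\{x: F(x)\geq v\}$, $v\in(0,1)$. It is
nondecreasing and left-continuous, and $F^-(U)$ has c.d.f.\ $F$ when $U$ is uniform on
$(0,1)$. ``Almost every'' (a.e.) refers to the Lebesgue measure.

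\begin{definition}
A \emph{nonnegative contrast function} is a Borel map $c:\R^2\to[0,\infty)$ such that
\begin{equation}\label{eq:P}
c(x,y)+c(x',y')\leq c(x,y')+c(x',y)\qquad\text{whenever $x\leq x'$ and $y\leq y'$.}
\tag{$\mathcal P$}
\end{equation}
Its \emph{Wasserstein cost} is $W_c(F,G)=\inf\E[c(X,Y)]\in[0,\infty]$, the infimum running
over all pairs $(X,Y)$ with marginal c.d.f.'s $F$ and $G$.
\end{definition}

As in \cite{FK,FKL}, the starting point is the quantile formula of Cambanis, Simons and
Stout \cite{CSS}:
\begin{equation}\label{eq:CSS}
W_c(F,G)=\int_0^1c(F^-(v),G^-(v))\,dv,\qquad F,G\in\mathcal D.
\end{equation}
It is usually stated under continuity and integrability conditions. For completeness,
Section \ref{app:CSS} checks that it holds without them.

\subsection{The quantiles of a Fr\'echet feature}

Let $\F$ be a random c.d.f.\ such that $(\omega,v)\mapsto\F^-(\omega,v)$ is jointly
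measurable. By \eqref{eq:CSS}, each $W_c(\F,G)$ is a random variable.

\begin{definition}
A \emph{Fr\'echet feature} $\mathcal E_c[\F]$ of $\F$ is a minimizer over $\mathcal D$ of
$G\mapsto\E[W_c(\F,G)]$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.6]{FKL}}]\label{th:main}
Let $c$ be a nonnegative contrast function for which $\F$ has exactly one Fr\'echet feature.
Then, for a.e.\ $v\in(0,1)$, the function $s\mapsto\E[c(\F^-(v),s)]$ has exactly one
minimizer on $\R$, and
\[
(\mathcal E_c[\F])^-(v)=\argmin_{s\in\R}\E[c(\F^-(v),s)].
\]
\end{theorem}

The statement in \cite{FKL} carries no quantifier on $v$. Examples \ref{ex:median} and
\ref{ex:null} show that it is false for ``every $v$'', and that ``a.e.\ $v$'' is the
strongest valid reading.

\begin{proof}[Proof of Theorem \ref{th:main}]
Set $g=(\mathcal E_c[\F])^-$ and $h(v,s)=\E[c(\F^-(v),s)]\in[0,\infty]$. By Tonelli's
theorem and \eqref{eq:CSS}, $h$ is measurable and the minimal cost is
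$\int_0^1h(v,g(v))\,dv$. It is finite, for otherwise every $G$ would be a minimizer.

\medskip\noindent\emph{Step 1: one constant.} We claim that, for each $s\in\R$,
\begin{equation}\label{eq:one}
h(w,g(w))<h(w,s)\qquad\text{for a.e.\ $w$ such that $g(w)\neq s$.}
\end{equation}
Let $L=\{w: g(w)\neq s,\ h(w,s)\leq h(w,g(w))\}$. Let $\varphi$ equal $s$ on $L$ and $g$
elsewhere, and let $G$ be the c.d.f.\ of $\varphi(U)$. For each $\omega$, the pair
$(\F^-(\omega,U),\varphi(U))$ is admissible in the definition of $W_c(\F(\omega),G)$, so that
\[
\E[W_c(\F,G)]\leq\int_0^1h(w,\varphi(w))\,dw\leq\int_0^1h(w,g(w))\,dw.
\]
By uniqueness, $\varphi(U)$ and $g(U)$ have the same law. Hence
$\P(U\in L)=\P(\varphi(U)=s)-\P(g(U)=s)=0$, which is \eqref{eq:one}.

\medskip\noindent\emph{Step 2: all constants at once.} For each $w$, Step 1 with the
constant $g(w)$ gives $h(v,g(v))\leq h(v,g(w))$ for a.e.\ $v$. By Fubini's theorem, a.e.\ $v$
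therefore satisfies
\begin{equation}\label{eq:two}
h(v,g(v))\leq h(v,g(w))\qquad\text{for a.e.\ $w$.}
\end{equation}
Moreover, for a.e.\ $v$, $h(v,g(v))$ is finite and the monotone function $g$ is continuous
at $v$. Fix $v$ with these three properties, and take any $s\neq g(v)$.

If $s>g(v)$, there is an interval of levels $w>v$ on which $g(w)<s$. If $s<g(v)$, there is an
interval of levels $w<v$ on which $g(w)>s$. In this interval, pick $w$ satisfying the
inequalities in \eqref{eq:one} and \eqref{eq:two}. Adding them and then applying
\eqref{eq:P} under the expectation, we obtain in both cases
\begin{equation}\label{eq:key}
h(v,g(v))+h(w,g(w))\;<\;h(v,g(w))+h(w,s)\;\leq\;h(v,s)+h(w,g(w)).
\end{equation}
The term $h(w,g(w))$ is finite by \eqref{eq:one}. Cancelling it leaves $h(v,g(v))<h(v,s)$.
\end{proof}

\subsection{Examples}

We keep the notation $g$ and $h$. Since $g$ is left-continuous, Theorem \ref{th:main}
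determines it at every level. The pointwise problem, however, may lose uniqueness or
existence on a null set.

\begin{ex}[Loss of uniqueness]\label{ex:median}
Take $c(x,y)=|x-y|$ and $\F^-(v)=\ind_{\{v>\Theta\}}$, with $\Theta$ uniform on $(0,1)$. Then
$h(v,s)=(1-v)|s|+v|1-s|$. Its only minimizer is $0$ if $v<1/2$, and $1$ if $v>1/2$. By
\eqref{eq:CSS}, the Bernoulli law with parameter $1/2$ is the unique Fr\'echet feature. Yet
every $s\in[0,1]$ minimizes $h(1/2,\cdot)$.
\end{ex}

\begin{ex}[Loss of existence]\label{ex:null}
Let $K\subset(0,1)$ be any Borel null set. Take $c(x,y)=(x-y)^2+\ind_K(y)$ and $\F^-(v)=v$.
The uniform law is the only one with zero cost, so it is the unique Fr\'echet feature. For
$v\in K$, the infimum of $h(v,\cdot)$ is $0$ and is not attained. Thus every Borel null set
occurs as the exceptional set in Theorem \ref{th:main}.
\end{ex}

\begin{ex}[Means, medians and quantiles]
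The costs used in \cite{FKL} are $|x-y|^q$ with $q\geq1$, and the pinball cost
$\alpha(x-y)_++(1-\alpha)(y-x)_+$ with $0<\alpha<1$, for which we put $q=1$. In these cases,
$g(v)$ minimizes $h(v,\cdot)$ at \emph{every} level. Indeed, the minimal cost being finite,
$\E|\F^-(w)|^q<\infty$ for a.e.\ $w$, hence for all $w$ by monotonicity. Now let $w$ increase
to $v$ through non-exceptional levels in $h(w,g(w))\leq h(w,s)$. Left-continuity and
dominated convergence give $h(v,g(v))\leq h(v,s)$. For $q>1$, the minimizer is unique by
strict convexity. In particular, $g(v)=\E[\F^-(v)]$ for all $v$ when $q=2$.
\end{ex}

\section{Estimation for stochastic computer codes}\label{sec:sto}

\subsection{The index and its estimator}

Consider a stochastic code whose output at the input $x$ has a law $\mu_x$ with a finite
moment of order $q\geq1$, depending measurably on $x$. Let $W_q$ be the $q$-Wasserstein
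distance. The random input $X$ has $p$ independent coordinates. Given
$\uu\subset\{1,\dots,p\}$, its Pick-Freeze version $X^\uu$ keeps the coordinates $X_\uu$ and
redraws the others independently.

From i.i.d.\ copies $(X_j,X_j^\uu)$ of $(X,X^\uu)$, $1\leq j\leq N$, form
$\ZZ_j=(Z_j,Z_j^\uu)=(\mu_{X_j},\mu_{X_j^\uu})$. These laws are observed only through the
empirical measures $Z_{j,n}$ and $Z_{j,n}^\uu$, each built from $n$ fresh runs of the code.
For distinct indices $i,j,k,l$, set
\begin{align*}
T_{ijk}&=\ind_{\{W_q(Z_i,Z_k)\leq W_q(Z_i,Z_j)\}}, &
T_{ijk}^\uu&=\ind_{\{W_q(Z_i,Z_k^\uu)\leq W_q(Z_i,Z_j)\}},\\
A_{ijkl}&=T_{ijk}\,(T_{ijk}^\uu-T_{ijl}^\uu), &
B_{ijkl}&=T_{ijk}\,(1-T_{ijl}).
\end{align*}
In its Pick-Freeze form \cite[Equation (5)]{FKL}, the Wasserstein ball index is
$S^\uu_{2,W_q}=\E[A_{1234}]/\E[B_{1234}]$. Let $\bar A$ and $\bar B$ be the averages of
$A_{ijkl}$ and $B_{ijkl}$ over all ordered quadruples of distinct indices. Let $\bar A_n$ and
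$\bar B_n$ be the same averages computed from the empirical measures. The U-statistic
estimator of \cite{FKL} is
\[
\widehat S^\uu_{N,n}=\bar A_n/\bar B_n,
\]
which we set to $0$ if $\bar B_n=0$.

\subsection{Central limit theorem}

For $r=1,\dots,4$, let $a_r(\mathbf z)=\E[A_{1234}\mid\ZZ_r=\mathbf z]-\E[A_{1234}]$, and let
$a=a_1+a_2+a_3+a_4$.

\begin{prop}[{\cite[Proposition 5.1]{FKL}}]\label{prop:clt}
Put $\Delta=W_q(Z_1,Z_3)-W_q(Z_1,Z_2)$. Suppose that $\delta=\delta(N)>0$ and $n=n(N)$
satisfy
\[
\P(|\Delta|\leq\delta)=o(1/\sqrt N)\qquad\text{and}\qquad
\E[W_q(Z_1,Z_{1,n})]=o(\delta/\sqrt N).
\]
Then, with $\sigma^2=36\Var(a(\ZZ_1))$,
\[
\sqrt N\bigl(\widehat S^\uu_{N,n}-S^\uu_{2,W_q}\bigr)
\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,\sigma^2).
\]
\end{prop}

In \cite{FKL}, this result is derived from the limit theorem of \cite{GKLM}, which combines
the joint asymptotic normality of four U-statistics with the delta method. The proof in
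Section \ref{app:clt} needs neither, because the first assumption forces $\bar B=1/6$ almost
surely. At the population level, this constant is familiar for real outputs
\cite{FGM,Chatterjee}. What we use is that the identity holds exactly on the sample.

\section{Conclusion}

To compute a unique Fr\'echet feature, one does not have to solve the pointwise problems
first. Uniqueness shows that its quantile function beats each constant at almost every level
where they differ, and \eqref{eq:P} makes the exceptional set independent of the constant.
For stochastic codes, the absence of ties reduces the ideal estimator to a single bounded
U-statistic.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:clt}}\label{app:clt}

We write $o_\P(r_N)$ for a random variable whose quotient by $r_N$ tends to $0$ in
probability.

\paragraph{The denominator.}
The first assumption gives $\P(\Delta=0)=0$. So, almost surely, the distances from any $Z_i$
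to the other sample points are distinct. Now $B_{ijkl}$ is the indicator of
\[
W_q(Z_i,Z_k)\leq W_q(Z_i,Z_j)<W_q(Z_i,Z_l),
\]
which holds for exactly one of the six orderings of $j,k,l$. Hence $\bar B=1/6$ almost
surely, and $S^\uu_{2,W_q}=6\,\E[A_{1234}]$.

\paragraph{The empirical measures.}
Here we follow the idea of \cite{FKL}. Put $e_j=W_q(Z_j,Z_{j,n})$. By the triangle
inequality, passing to the empirical measures changes $\Delta$ by at most $2e_1+e_2+e_3$. By
Markov's inequality, it thus changes $T_{123}=\ind_{\{\Delta\leq0\}}$ with probability at
most
\[
\varepsilon_N=\P(|\Delta|\leq\delta)+4\,\E[e_1]/\delta=o(1/\sqrt N).
\]
The same bound holds for $T^\uu_{123}$, since $(Z_3^\uu,Z_{3,n}^\uu)$ has the law of
$(Z_3,Z_{3,n})$ and is independent of the first two observations. Therefore
$\E|\bar A_n-\bar A|\leq3\varepsilon_N$ and $\E|\bar B_n-1/6|\leq2\varepsilon_N$. As
$|\bar A|\leq1$, we get
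\begin{equation}\label{eq:reduce}
\widehat S^\uu_{N,n}=6\bar A+o_\P(1/\sqrt N).
\end{equation}

\paragraph{The numerator.}
We use Hoeffding's projection \cite{Hoeffding}. The variable
\[
R_{ijkl}=A_{ijkl}-\E[A_{1234}]-a_1(\ZZ_i)-a_2(\ZZ_j)-a_3(\ZZ_k)-a_4(\ZZ_l)
\]
is bounded, and it is centered conditionally on any single observation. Two such variables
are thus orthogonal unless they share at least two indices, which happens for a proportion
$O(N^{-2})$ of the pairs. Their average consequently has second moment $O(N^{-2})$, so that
\[
\bar A-\E[A_{1234}]=\frac1N\sum_{j=1}^Na(\ZZ_j)+o_\P(1/\sqrt N).
\]
The result follows from \eqref{eq:reduce} and the central limit theorem for i.i.d.\
variables. \qed

\medskip

The variance agrees with the one in \cite{FKL}, which is given by
\cite[Equation (13)]{GKLM}. In our notation, that expression is the variance at
$\mathbf z=\ZZ_1$ of
\[
\frac1{\E[B_{1234}]}\sum_{r=1}^4\E\bigl[A_{1234}-S^\uu_{2,W_q}B_{1234}\mid\ZZ_r=\mathbf z\bigr].
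\]
The prefactor is $6$, and the terms in $B$ add up to a constant because the symmetrization
of $B_{1234}$ equals $1/6$.

\subsection{Proof of the quantile formula}\label{app:CSS}

The argument is a standard one. It uses the potential of Rockafellar and R\"uschendorf
\cite{Rockafellar,Ruschendorf} and the truncation of Schachermayer and Teichmann \cite{ST}.

Any pair with marginals $F$ and $G$ has the law of $(F^-(U),G^-(V))$ for some uniform,
possibly dependent, variables $U$ and $V$. The function $k(u,v)=c(F^-(u),G^-(v))$ satisfies
\eqref{eq:P}, and \eqref{eq:CSS} amounts to $\E[k(U,U)]\leq\E[k(U,V)]$.

Put $r(u,v)=k(u,v)-k(u,u)$. By \eqref{eq:P}, $r(u,v)\leq r(u,t)+r(t,v)$ when
$t\geq\max(u,v)$. Deleting the largest point repeatedly, we see that the sum of $r$ along
any finite cycle is nonnegative. Let $\psi(v)$ be the infimum of the sums of $r$ along finite
chains from $1/2$ to $v$. Then $-r(v,1/2)\leq\psi(v)\leq r(1/2,v)$ and
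\begin{equation}\label{eq:psi}
\psi(v)-\psi(u)\leq k(u,v)-k(u,u).
\end{equation}
If $u$ lies between $1/2$ and $v$, the right-hand side is at most $k(1/2,v)-k(1/2,u)$ by
\eqref{eq:P}. So $\psi-k(1/2,\cdot)$ is monotone on each side of $1/2$, and $\psi$ is Borel.

Let $\psi_M=\max(-M,\min(\psi,M))$. The variable $k(U,V)+\psi_M(U)-\psi_M(V)$ has expectation
$\E[k(U,V)]$. It lies between $k(U,V)$ and its own limit as $M\to\infty$, and this limit is
at least $k(U,U)$ by \eqref{eq:psi}. In particular it is nonnegative, and Fatou's lemma gives
$\E[k(U,U)]\leq\E[k(U,V)]$. \qed

\end{document}
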